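# The Limits of (Almost) Envy-Free and Efficient Allocations of Identically Ordered Bads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair and efficient allocations of an indivisible mixed manna with additive valuations and restricted mixed goods (RMG). Livanos, Mehta and Murhekar showed that if the agents value the pure bads identically, then an allocation that is envy-free up to any item (EFX), proportional up to the maximin good or any bad (PropMX), and Pareto-optimal (PO) can be computed in polynomial time. For identically ordered (IDO) pure bads they obtain the two fairness guarantees without PO. We show that PO cannot be added, and describe what can be recovered.

- **Non-existence.** For every $n\ge4$ and $\varepsilon>0$ there is an instance with $n$ agents and only pure bads in which every EFX allocation can be strictly improved for all agents. The bads are IDO and of three types, and any two agents' costs for a bad are within a factor $1+\varepsilon$.
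- **Existence.** Every RMG instance with IDO pure bads has a PropMX+PO allocation. If some agent values the whole manna non-negatively, an RMG instance has an EFX+PO allocation whatever its pure bads are.
- **Complexity.** Computing a PropMX+PO or an EFX+PO allocation is NP-hard for two agents with IDO pure bads who disagree on only two bads, by a factor of at most $1+\varepsilon$. For RMG instances with disagreement on at most one pure bad, both problems are solvable in polynomial time.

## 1 Introduction

Fair division asks how to share items among agents with different preferences. In a *mixed manna*, an item can be a good for one agent and a bad for another. Since envy-freeness and proportionality cannot be guaranteed for indivisible items, one asks for relaxations such as EFX [6] and PropMX [12], preferably together with Pareto-optimality.

Livanos, Mehta and Murhekar [12] study *restricted mixed goods*, where all agents who like an item assign it the same value. Their guarantees depend on the *pure bads*, the items that everyone dislikes. When these are valued identically, they compute an EFX+PropMX+PO allocation in polynomial time [12, Theorem 2]. When the agents only agree on the order of the pure bads, they compute an EFX+PropMX allocation, with no efficiency guarantee [12, Theorem 5].

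In this paper we ask whether this loss of efficiency is necessary. There are reasons to hope that it is not. Identical ordering is the standard assumption under which EFX is easy to obtain, for goods [14] and for bads [11]. Moreover, the known conflict between EFX and PO for positive costs [9] relies on agents who rank the bads in opposite ways and disagree on them by a large factor. We show that the conflict persists without either feature.

### 1.1 Our Contributions

Call a pure bad *disputed* if two agents value it differently. Call the pure bads *$(1+\varepsilon)$-identical* if any two agents' costs for the same pure bad are within a factor $1+\varepsilon$.

- For every $n\ge4$ and $\varepsilon>0$, we construct an instance with three types of **IDO, $(1+\varepsilon)$-identical pure bads** and no other items, in which no EFX allocation is even weakly Pareto-optimal (Theorem 1). Thus PO cannot be added to [12, Theorem 5], and "identical" cannot be replaced by "nearly identical" in [12, Theorem 2]. Three types are necessary [7].
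- Every RMG instance with IDO pure bads has a **PropMX+PO** allocation. An RMG instance with arbitrary pure bads has an **EFX+PO** allocation if some agent values the whole manna non-negatively (Theorem 2). In particular, IDO bads always admit an allocation that is PO and proportional up to any bad (PropX).
- With two agents and **two disputed bads**, computing a PropMX+PO or an EFX+PO allocation is NP-hard, even for IDO, $(1+\varepsilon)$-identical bads (Theorem 3). Such allocations always exist for two agents. The analogous statement holds for positively valued goods (Corollary 2).
- With **at most one disputed pure bad**, an EFX+PropMX+PO allocation of an RMG instance can be computed in polynomial time (Theorem 4). So, unless P = NP, the guarantee of [12, Theorem 2] extends to exactly one disputed bad.

The instances of Theorems 1 and 3 have negative total value for every agent. The preliminaries of [12] restrict attention to positive totals, although its Theorems 2 and 5 are stated without this restriction and their proofs do not use it. By Theorem 2, negative totals are unavoidable in Theorem 1. For the stronger, two-sided definition of EFX, our counterexample extends to positive totals (Corollary 1).

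### 1.2 Other Related Work

**EFX+PO.** Plaut and Roughgarden [14] show that EFX+PO allocations exist for two agents with positive additive values, and can fail to exist when zero values are allowed. Mahabadi, Ramakrishnan and Tarnawski [13] give counterexamples for positively valued goods.

The work closest to ours is by He and Tao [9]. For every $n\ge4$, they give a chore instance with costs in $\{1,r\}$ in which every EFX allocation is dominated. We borrow their layout of $n-1$ large bads and two lighter types. Their instance is neither IDO nor nearly identical, and our argument is different. Ours is nearer in spirit to the conflict between envy-freeness and efficiency in non-convex economies [15]. For two types of chores with positive costs, EFX+PO allocations always exist [7].

**PropX+PO.** Aziz, Li, Moulin, Wu and Zhu [3] prove existence for positive costs with two agents, and for lexicographic or bivalued costs. Aziz and Li [2] show that the weighted version can fail, and list the equal-share case as open. Theorem 2 settles it for IDO costs.

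**Complexity.** Deciding whether an EFX+PO allocation of goods exists is NP-hard [8]. Theorem 3 concerns the search problem, in a class where a solution always exists. The number of disputed chores is also used as a parameter in [16], for EFX together with maximin shares.

### 1.3 Organization

Section 2 gives the definitions. Section 3 presents the counterexample, Section 4 the existence results, and Section 5 the complexity results. Section 6 lists open questions.

## 2 Preliminaries

**Problem instance.** There is a set $N=[n]$ of agents and a set $M$ of indivisible items. Agent $i$ has an additive valuation $v_i$ with item values $v_{ij}\in\mathbb R$. An allocation $\mathbf x=(x_1,\dots,x_n)$ is a partition of $M$. We write $S-j$ for $S\setminus\{j\}$, and $c_{ij}=-v_{ij}$ and $c_i=-v_i$ for costs. Item $j$ is a *good for $i$* if $v_{ij}>0$, and a *bad for $i$* if $v_{ij}<0$.

**Instance types.** A *mixed good* is a good for some agent, and a *pure bad* is a bad for all agents. The remaining items are *dummy bads*. An instance is *RMG* if each mixed good $j$ has a value $v_j>0$ such that $v_{ij}>0$ implies $v_{ij}=v_j$. In particular, an instance with only pure bads is RMG. The pure bads are *IDO* if they can be numbered so that $c_{i1}\le c_{i2}\le\cdots$ for every agent $i$. Two items have the same *type* if every agent is indifferent between them.

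**Pareto-optimality.** An allocation is *PO* if no other allocation makes some agent better off and none worse off. It is *strictly dominated* if another allocation makes every agent better off, and *weakly PO* otherwise. An allocation that maximizes the social welfare $\sum_i v_i(x_i)$ is PO.

**Fairness notions.** Agent $i$ *envies* $h$ if $v_i(x_i)<v_i(x_h)$. Her proportional share is $\mathsf{Prop}_i=v_i(M)/n$.

**Definition 1 (EFX).** An allocation is *EFX* if, whenever $i$ envies $h$, at least one of the following holds:

1. $x_h$ contains a good for $i$, and $v_i(x_i)\ge v_i(x_h-g)$ for every such good $g$;
2. $x_i$ contains a bad for $i$, and $v_i(x_i-j)\ge v_i(x_h)$ for every such bad $j$.

It is *two-sided EFX* if, whenever $i$ envies $h$, the inequalities in both conditions hold for all such goods and bads.

**Definition 2 (PropMX).** Let $d_i$ be the maximum, over the bundles $x_h$ with $h\ne i$ that contain a good for $i$, of her value for the least valuable such good in $x_h$. Let $d_i=0$ if there is no such bundle. An allocation is *PropMX* if every agent $i$ satisfies at least one of the following:

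1. $v_i(x_i)+d_i\ge\mathsf{Prop}_i$;
2. $x_i$ contains a bad for $i$, and $v_i(x_i-j)\ge \mathsf{Prop}_i$ for every such bad $j$.

These are the definitions of [12], except that we do not let a condition hold vacuously. Otherwise every allocation of goods alone would qualify, as Garg and Sharma [10] note for PropMX. With only pure bads, our definitions are the usual EFX and PropX. With only positively valued goods, they are the usual EFX and PropM [4].

**Relating the properties.** The first lemma is [12, Lemma 1]. We check it for our reading of the definitions.

**Lemma 1.** *Every EFX allocation is PropMX.*

*Proof.* Let $\gamma_i$ be the least cost of a bad for $i$ in $x_i$, or $0$ if there is none. EFX gives $v_i(x_h)\le v_i(x_i)+\max\{d_i,\gamma_i\}$ for every $h$. Averaging over $h$ proves the claim. ∎

**Lemma 2.** *In a PO allocation:*

- *(a) some agent $h$ has $v_h(x_h)\ge\mathsf{Prop}_h$;*
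- *(b) every mixed good is a good for its holder;*
- *(c) every item that is a bad for its holder is a pure bad.*

*Proof.* If every agent envied someone, rotating bundles along a cycle of envy would be a Pareto improvement. So some agent envies nobody, and she gets her share. If (b) or (c) failed, giving the item to an agent who values it most would be a Pareto improvement. ∎

## 3 Non-Existence of EFX+PO for IDO Bads

In this section we prove our main result.

**Theorem 1.** *For every $n\ge4$ and $\varepsilon>0$, there is an instance with $n$ agents and only pure bads such that the bads are IDO, $(1+\varepsilon)$-identical and of three types, and every EFX allocation is strictly dominated.*

We first describe the instance and the structure of its EFX allocations. We then give a sufficient condition for strict domination, and show that every EFX allocation meets it.

### 3.1 The Instance

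Let $L\ge32n$ be an even integer with $\rho:=\frac{L+3}{L-3}\le1+\varepsilon$, and let $T=L^3$. Agent $i$ has a parameter $t_i$, where
$$t_1=3,\qquad t_i=2\ \text{ for } 2\le i\le\lfloor n/2\rfloor,\qquad t_{n+1-i}=-t_i\ \text{ for all } i.$$
If $n$ is odd, the middle agent has $t_i=0$. Note that $\sum_i t_i^2\ge4n$. The bads are as follows.

| Type | Number of copies | Cost to agent $i$ |
|---|---|---|
| large | $n-1$ | $\Lambda:=3nTL$ |
| medium | $nT$ | $2(L-t_i)$ |
| small | $2nT$ | $L+t_i$ |

All agents rank the three types in the same strict order, and the bads are $(1+\varepsilon)$-identical. We call the medium and small bads *light*. Each light bad costs at most $3L$, and together they cost $4nTL$ to every agent. Hence
$$c_i(M)=n(\Lambda+TL)\qquad\text{for all } i.$$

The instance even has an envy-free allocation. Give each of $n-1$ agents one large, $T/4$ medium and $T/2$ small bads, and give the rest to the remaining agent. Every bundle then costs $\Lambda+TL$ to everyone.

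The idea of the construction is the following. One agent avoids the large bads and takes most of the light ones. For efficiency, she should pass on only the light type that she dislikes most. Fairness then forces the others to hold about equally many bads of that type. The resulting costs can all be reduced by letting the agent with the opposite preferences avoid the large bads instead.

For an illustration, take $n=4$, $L=10$ and $T=12$; these values are too small for our proof. Let agents 2, 3 and 4 each hold one large bad and ten small bads, and let agent 1 hold the rest. This allocation is envy-free, and the costs exceed $\Lambda$ by $(90,120,80,70)$. Now give agents 1, 2 and 3 one large bad each and $6$, $7$ and $3$ medium bads respectively, and give agent 4 the rest. The costs exceed $\Lambda$ by only $(84,112,72,64)$.

### 3.2 The Structure of EFX Allocations

Fix an EFX allocation $\mathbf x$ for the rest of the proof.

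**Lemma 3.** *No agent holds two large bads.*

*Proof.* Suppose that agent $i$ does. Then at least two agents hold no large bad, and one of their bundles costs $i$ at most $2nTL<\Lambda$. After the removal of any one bad, her own bundle still costs at least $\Lambda$. This contradicts EFX. ∎

So there is exactly one agent $h$ without a large bad. For $j\ne h$, let $a_j$ be the number of small bads in $x_j$, and let $b_j$ be *twice* the number of medium bads in $x_j$. For every agent $i$ and every $j\ne h$, define
$$w_i(j):=c_i(x_j)-\Lambda=(L+t_i)a_j+(L-t_i)b_j .$$
For every agent $j$, including $h$, let $s_j:=c_j(x_j)-\Lambda$. Then
$$s_j=w_j(j)\quad (j\ne h),\qquad\qquad s_h=nTL-\sum_{j\ne h}w_h(j). \tag{1}$$

**Lemma 4.** *The following hold.*

- *(a) $s_j\le(T+3)L$ for all $j$. In particular, $s_j/(L-3)\le1.1\,T$.*
- *(b) $s_j\le w_j(k)+3L$ for all $j,k\ne h$.*
- *(c) $s_j>0$ for all $j$.*

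*Proof.* If $x_j$ contains no light bad, then $s_j\le0$, and (a) and (b) are immediate. Otherwise EFX gives $c_j(x_j)\le c_j(x_k)+3L$ for every $k$. This yields (b), and averaging over all $k$ yields (a). The second bound in (a) uses $L\ge128$.

For (c), note that $w_h(j)\le\rho s_j$ for $j\neq h$. So (1) gives
$$nTL\le s_h+\rho\sum_{j\ne h}s_j.$$
If some $s_k\le0$, then by (a) the right side is at most $(n-1)\rho(T+3)L$. Both $\rho$ and $1+3/T$ are less than $1+\frac1{5n}$, so their product is less than $\frac n{n-1}$. The right side is therefore less than $nTL$, a contradiction. ∎

### 3.3 Dominating an EFX Allocation

Define
$$F^+=\sum_{j\in N}\frac{s_j}{L+t_j},\qquad F^-=\sum_{j\in N}\frac{s_j}{L-t_j},\qquad F_0=\frac{nTL}{L+3}.$$
The sums $F^+$ and $F^-$ express the quantities $s_j$ in units of a small bad and of half a medium bad, respectively.

**Lemma 5.** *If $\max\{F^+,F^-\}\ge F_0+2n$, then $\mathbf x$ is strictly dominated.*

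*Proof.* Suppose that $F^-\ge F_0+2n$. For $j\ne n$, let $k_j$ be the largest integer with $2k_j<s_j/(L-t_j)$. By Lemma 4 we have $0\le 2k_j\le1.1\,T$. So there are enough bads to give each $j\ne n$ one large bad and $k_j$ medium bads. Her new cost is $\Lambda+2k_j(L-t_j)<\Lambda+s_j$.

Give everything else to agent $n$, for whom $L-t_n=L+3$. Since $2k_j\ge s_j/(L-t_j)-2$, her new cost is
$$\Lambda+nTL-(L+3)\sum_{j\ne n}2k_j\;\le\;\Lambda+s_n-(L+3)\bigl(F^--F_0-2(n-1)\bigr)\;<\;\Lambda+s_n .$$

If $F^+\ge F_0+2n$, argue in the same way with agent 1 in place of agent $n$, with $L+t_j$ in place of $L-t_j$, and with $2k_j$ small bads in place of $k_j$ medium bads. ∎

It remains to verify the hypothesis of Lemma 5. We distinguish two cases according to who avoids the large bads.

**Lemma 6.** *If $h\notin\{1,n\}$, then $\max\{F^+,F^-\}\ge F_0+2n$.*

*Proof.* By (1),
$$\sum_{j\in N}s_j=nTL+\sum_{j\ne h}(t_j-t_h)(a_j-b_j).$$
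By Lemma 4(a), $|a_j-b_j|\le a_j+b_j\le s_j/(L-3)\le1.1\,T$ for $j\neq h$. Pairing $j$ with $n+1-j$ and using $|t_h|\le2$, we get
$$\sum_j|t_j-t_h|=\sum_j\max\{|t_j|,|t_h|\}\le2n+2\le2.5\,n .$$
Hence $\sum_js_j\ge nT(L-2.75)$. All $s_j$ are positive and $\frac1{L+t_j}+\frac1{L-t_j}\ge\frac2L$, so
$$\frac{F^++F^-}2\ge nT\Bigl(1-\frac{2.75}L\Bigr).$$
On the other hand, $F_0=nT\bigl(1-\frac3{L+3}\bigr)\le nT\bigl(1-\frac{2.9}L\bigr)$ because $L\ge128$. The difference is at least $0.15\,nL^2\ge2n$. ∎

**Lemma 7.** *If $h\in\{1,n\}$, then $\max\{F^+,F^-\}\ge F_0+2n$.*

*Proof.* We use only (1) and Lemma 4. These are preserved when we reverse the order of the agents and exchange the roles of $a_j$ and $b_j$, an operation that exchanges $F^+$ and $F^-$. So we may assume that $h=1$. Suppose that $F^+<F_0+2n$. We show that $F^-\ge F_0+2n$.

First we show that the other agents hold few medium bads. For $j\ne1$, let $q_j=s_j/(L+t_j)$. Since $t_j\le2$,
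$$q_j-\frac{w_1(j)}{L+3}=b_j\Bigl(\frac{L-t_j}{L+t_j}-\frac{L-3}{L+3}\Bigr)=\frac{2L(3-t_j)\,b_j}{(L+t_j)(L+3)}\ge\frac{b_j}L\ge0. \tag{2}$$
By (1), the left sides of (2) sum to $F^+-F_0$, which is less than $2n$. In particular, $b_2<2nL$.

Next we compare each agent with agent 2. Lemma 4(a) gives $a_2\le\frac{s_2}{L+2}\le\frac{TL}{L+2}+3$. Lemma 4(b) with $k=2$ then gives, for every $j\ne1$,
$$q_j\le a_2+2b_2+4\le\frac{TL}{L+2}+5nL. \tag{3}$$

Finally we bound $F^-$. Let $r_j=\frac{L+t_j}{L-t_j}$, so that $r_j\le r_1=\rho$. By (1) and (2), $s_1\ge nTL-(L+3)\sum_{j\ne1}q_j$. Therefore
$$F^-=\frac{s_1}{L-3}+\sum_{j\ne1}r_jq_j\;\ge\;\frac{nTL}{L-3}-\sum_{j\ne1}(\rho-r_j)\,q_j. \tag{4}$$
Pairing $j$ with $n+1-j$, we get
$$\sum_{j\in N}r_j=\sum_{j\in N}\frac{L^2+t_j^2}{L^2-t_j^2}\ge n+\frac2{L^2}\sum_{j\in N}t_j^2\ge n+\frac{8n}{L^2}.$$
Since $\rho=1+\frac6{L-3}$, it follows that
$$\sum_{j\ne1}(\rho-r_j)\le n\Bigl(\frac6{L-3}-\frac8{L^2}\Bigr). \tag{5}$$
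Substituting (3) and (5) into (4) yields
$$
\begin{aligned}
F^--F_0&\ge\frac{6nTL}{L^2-9}-\frac{nTL}{L+2}\Bigl(\frac6{L-3}-\frac8{L^2}\Bigr)-\frac{30n^2L}{L-3}\\
&=\frac{nTL}{L+2}\Bigl(\frac8{L^2}-\frac6{L^2-9}\Bigr)-\frac{30n^2L}{L-3}\\
&\ge1.9\,nL-31n^2 .
\end{aligned}
$$
The last step uses $T=L^3$ and $L\ge128$. Since $L\ge32n$, this is at least $2n$. ∎

Lemmas 5, 6 and 7 together prove Theorem 1.

**Corollary 1.** *For every $n\ge4$ and $\varepsilon>0$, there is an $n$-agent instance with identically valued goods, with IDO, $(1+\varepsilon)$-identical pure bads, and with $v_i(M)>0$ for all $i$, in which every two-sided EFX allocation is strictly dominated.*

*Proof.* Add $n$ goods to the instance above, each worth $n(\Lambda+TL)+1$ to everyone. If some agent gets no good, then another agent gets at least two. The first agent envies the second even after one good is removed. So in a two-sided EFX allocation each agent has exactly one good, and the bads form an EFX allocation of the original instance. By Theorem 1, reallocating the bads makes everyone better off. ∎

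## 4 Existence of PropMX+PO for IDO Bads

We now show that, within RMG instances, the failure in Theorem 1 is confined to EFX and to negative totals.

**Theorem 2.** *Consider an RMG instance.*

- *(a) If $v_i(M)\ge0$ for some agent $i$, then an EFX+PropMX+PO allocation exists.*
- *(b) If the pure bads are IDO, then a PropMX+PO allocation exists.*

Both proofs select an extremal allocation, as in the leximin arguments of [14]. For part (b), the key step is to measure an agent's deficit by its position in the common order of the bads.

*Proof of (a).* Let $\mathcal A$ be the set of allocations in which every agent has non-negative utility. It is non-empty, since one agent can take everything. Choose $\mathbf x\in\mathcal A$ with maximum social welfare and, subject to that, with minimum $\sum_iv_i(x_i)^2$. Any Pareto improvement of $\mathbf x$ would lie in $\mathcal A$ and have larger welfare, so $\mathbf x$ is PO.

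Suppose that $i$ envies $h$. Then $v_i(x_h)>0$, so $x_h$ contains a good for $i$. Let $g$ be any such good. By Lemma 2(b), $v_{hg}=v_{ig}=v_g$. Assume for a contradiction that $v_i(x_h-g)>v_i(x_i)\geq 0$.

- If $v_h(x_h-g)<v_i(x_h-g)$, move all of $x_h-g$ to $i$. Both utilities remain non-negative, and the welfare increases.
- Otherwise $v_h(x_h)-v_g>v_i(x_i)\ge0$. Move $g$ to $i$. Both utilities remain non-negative, the welfare is unchanged, and the sum of squares decreases.

Each case contradicts the choice of $\mathbf x$. So $\mathbf x$ is EFX, and it is PropMX by Lemma 1. ∎

*Proof of (b).* By (a), we may assume that $\mathsf{Prop}_i<0$ for all $i$. Number the pure bads $1,\dots,m^-$ so that $c_{i1}\le\dots\le c_{im^-}$ for all $i$. Given an allocation, define the *deficit* and the *level* of agent $i$ by
$$e_i=\mathsf{Prop}_i-v_i(x_i),\qquad \ell_i=\bigl|\{j\in[m^-]:c_{ij}<e_i\}\bigr|.$$
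Thus $c_{ij}<e_i$ if and only if $j\le\ell_i$. For $\ell\ge1$, let $E_\ell$ be the total deficit of the agents at level $\ell$. All of these deficits are positive.

Choose $\mathbf x$ so that $E=(E_{m^-},\dots,E_1)$ is lexicographically smallest and, subject to that, the social welfare is largest.

Raising the utility of an agent at level $\ell\ge1$ strictly decreases $E_\ell$ and leaves $E_{\ell'}$ unchanged for all $\ell'>\ell$. Raising the utility of an agent at level $0$ leaves $E$ unchanged. Hence a Pareto improvement never increases $E$ lexicographically, and $\mathbf x$ is PO.

Suppose that agent $i$ violates PropMX. Then $v_i(x_i)<\mathsf{Prop}_i<0$, so $x_i$ contains a bad for $i$. Since condition 2 of Definition 2 fails, some such bad $j$ has $c_{ij}<e_i$. By Lemma 2(c), $j$ is a pure bad, so $1\le j\le\ell_i$. By Lemma 2(a), some agent $h\neq i$ has $e_h\le0$.

Move $j$ from $i$ to $h$. The new deficit of $h$ is at most $c_{hj}$, so her level changes from $0$ to at most $j-1<\ell_i$. The utility of $i$ rises. Thus $E_{\ell_i}$ strictly decreases and $E_{\ell'}$ is unchanged for all $\ell'>\ell_i$. This contradicts the choice of $\mathbf x$. ∎

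## 5 The Number of Disputed Bads

The proof of Theorem 2 does not give a polynomial-time algorithm. In this section we show that part (b) has none unless P = NP, and we find the number of disputed bads at which the hardness begins.

### 5.1 NP-Hardness for Two Disputed Bads

**Theorem 3.** *Fix a rational $\varepsilon>0$. Consider instances with two agents and only pure bads, where the bads are IDO and $(1+\varepsilon)$-identical, and only two of them are disputed. Unless P = NP, no polynomial-time algorithm computes a PropMX+PO allocation for every such instance. The same holds for EFX+PO.*

By Lemma 1, it suffices to treat PropMX, which here is PropX. We reduce from Partition [5]: given positive integers $\alpha_1,\dots,\alpha_p$ with sum $2B_0$, decide whether some of them sum to $B_0$.

Let $q$ be the least positive integer with $2^q-1>(4q+4)B_0$, so that $q=O(\log (2B_0))$. Set
$$K=2q+1,\qquad R=2^q-1,\qquad B=(K+1)B_0 .$$
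Then $R>2B$ and $B>K$. Each undisputed bad $j$ has an integer *weight* $\omega(j)$ and a *tag* $f(j)\in\{-1,0,1\}$, and it costs
$$\sigma(j)=10K\,\omega(j)+f(j)$$
to both agents. We extend $\omega$, $f$ and $\sigma$ additively to sets. The set $U$ of undisputed bads is as follows.

| Name | Number | Weights | Tags |
|---|---|---|---|
| number items | $p$ | $(K+1)\alpha_1,\dots,(K+1)\alpha_p$ | $0$ |
| ballast | $1$ | $R$ | $0$ |
| fillers | $q$ | $1,2,4,\dots,2^{q-1}$ | $+1$ |
| units | $3K$ | $1$ | $K$ each of $-1$, $0$, $+1$ |

There are two further bads, $a$ and $b$. Both cost $1$ to agent 1. To agent 2 they cost $1+\delta$ and $1-\delta$ respectively, where $\delta=\min\{\varepsilon,1\}/2$. The instance has polynomial size, and its bads are IDO and $(1+\varepsilon)$-identical.

Let $k=(3K+1)/2$, which is an integer between $K$ and $2K$, and let $H=B+R+k$. Then $\omega(U)=2H-1$. Every $S\subseteq U$ has $-K\le f(S)\le K+q$. For each agent, half of the total cost is
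$$\tau=10K\bigl(H-\tfrac12\bigr)+\tfrac q2+1 .$$

Fix a PropX+PO allocation. One agent, say $i$, holds a set $S\subseteq U$ of undisputed bads with $\omega(S)\ge H$.

**Lemma 8.** *We have $\omega(S-j)<H$ for every $j\in S$. Moreover, no $S'\subseteq U$ has $\sigma(S')=\sigma(S)-1$.*

*Proof.* Any subset of $U$ with weight at least $H$ costs at least $10KH-K>\tau$. So PropX implies the first claim. It also implies that $i$ holds neither $a$ nor $b$, since removing that bad would leave her with all of $S$.

Suppose that $\sigma(S')=\sigma(S)-1$. If $i=1$, give $S'\cup\{a\}$ to agent 1 and the rest to agent 2. If $i=2$, give $S'\cup\{b\}$ to agent 2 and the rest to agent 1. In both cases the cost of agent 1 is unchanged and the cost of agent 2 falls by $\delta$. This contradicts PO. ∎

We use the following fact about the units. For every integer $u\in[K,2K]$ and every integer $z\in[-K,K]$, some $u$ units have total tag $z$. To see this, take $|z|$ units whose tag has the sign of $z$. There remain $K$ units of tag $0$ and $K-|z|$ pairs of opposite tags. These supply any number of further units from $0$ to $3K-2|z|$ with total tag $0$, and $0\le u-|z|\le3K-2|z|$.

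**Lemma 9.** $\omega(S)=H$.

*Proof.* By the first claim of Lemma 8, it suffices to show that $S$ contains a unit. Suppose that it does not. Then $0\le f(S)\le q$ and $K\le\omega(S)\le2B+2R$.

The subsets of the fillers attain every weight in $\{0,\dots,R\}$, and the ballast and each number item weigh at most $R$. Adding these items one at a time shows that the sets without units attain every weight in $\{0,\dots,2B+2R\}$. Let $S_0$ be such a set of weight $\omega(S)-K$. It has $0\le f(S_0)\le q$.

Add to $S_0$ exactly $K$ units with total tag $f(S)-1-f(S_0)$, which lies in $[-K,K]$. The resulting set costs $\sigma(S)-1$, contradicting Lemma 8. ∎

**Lemma 10.** *If the Partition instance has a solution, then the number items in $S$ have total weight $B$.*

*Proof.* Let $Y$ be a set of number items of weight $B$. The sets consisting of $Y$, the ballast and $k$ units have weight $H$, and they attain every integer tag in $[-K,K]$. The sets consisting of $Y$, all fillers and $k$ units also have weight $H$, and they attain every integer tag in $[q-K,q+K]$.

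If $f(S)>-K$, one of these sets has tag $f(S)-1$. By Lemma 9 it costs $\sigma(S)-1$, contradicting Lemma 8. Hence $f(S)=-K$.

So $S$ contains all units of tag $-1$ and no item of tag $+1$. In particular, it contains no filler, and its number $u$ of units lies in $[K,2K]$. The rest of $S$ weighs $B+R+k-u$, where $|k-u|\le K$. This exceeds $2B$, so $S$ contains the ballast, and its number items weigh $B+k-u$. Both this weight and $B$ are multiples of $K+1$, so $k=u$. ∎

Thus the Partition instance has a solution if and only if the number items in $S$ weigh $B$. This can be read off from any PropX+PO allocation, which proves Theorem 3.

**Corollary 2.** *Fix a rational $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm computes a PropM+PO allocation, or an EFX+PO allocation, for two agents with positively valued, identically ordered goods. This holds even if the agents disagree on only two goods, by a factor of at most $1+\varepsilon$.*

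*Proof.* Read the costs above as values, and let each agent receive the other agent's bundle. Agent $i$ then has value $c_i(M)-c_i(x_i)$. This bijection preserves PO and EFX, and it maps PropX allocations of the bads exactly onto PropM allocations of the goods. ∎

The same bijection, together with [14], shows that two agents with only pure bads always have an EFX+PO allocation. So Theorem 3 and Corollary 2 concern problems that always have a solution.

### 5.2 EFX+PO for One Disputed Bad

**Theorem 4.** *Given an RMG instance with at most one disputed pure bad, an allocation that is EFX, PropMX and PO, and that maximizes the social welfare, can be computed in polynomial time.*

The algorithm adapts [12, Algorithm 2] by allocating the pure bads first. Greedy rules of this kind also appear in [1]. For a pure bad $j$, let $\pi_j=\min_ic_{ij}$, and extend $\pi$ additively to sets.

**Algorithm 1.**

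- *Phase 1: pure bads.* Start with $n$ empty bundles. In non-increasing order of $\pi_j$, add each pure bad to a bundle of least $\pi$-cost. If there is a disputed bad, give its bundle to an agent with the least cost for that bad. Give the other bundles to the other agents, one each. Let $P_i$ be the bundle of agent $i$.
- *Phase 2: dummy bads.* Give each dummy bad to an agent who values it at zero.
- *Phase 3: mixed goods.* In non-increasing order of $v_j$, give each mixed good $j$ to an agent of least current utility among those with $v_{ij}>0$.

*Proof of Theorem 4.* Every item goes to an agent who values it most. So the output $\mathbf x$ maximizes the social welfare and is PO. By Lemma 1, it remains to prove EFX. Suppose that $i$ envies $h$.

First suppose that $x_h$ contains a good for $i$. Let $g$ be the last such good given to $h$; it is a least valuable one. Let $\mathbf y$ be the partial allocation just before $g$ is assigned. Then
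$$v_i(x_h-g)\le v_i(y_h)\le v_h(y_h)\le v_i(y_i)\le v_i(x_i).$$
The first inequality holds because no later item of $x_h$ is a good for $i$. The second holds because $h$ values her own items most. The third is the rule of Phase 3, and the fourth holds because utilities only increase in Phase 3. So condition 1 of Definition 1 holds.

Now suppose that $x_h$ contains no good for $i$. Then $v_i(x_i)<v_i(x_h)\le-c_i(P_h)\le0$, so $P_i$ is non-empty. The bads for $i$ in $x_i$ are exactly the items of $P_i$. The last item added to $P_i$ has the least $\pi$-cost in $P_i$, and it was added to a cheapest bundle. Hence, for every $j\in P_i$,
$$c_i(P_i-j)=\pi(P_i-j)\le\pi(P_h)\le c_i(P_h).$$
This gives $v_i(x_i-j)\ge -c_i(P_i-j)\ge v_i(x_h)$, which is condition 2. ∎

## 6 Discussion

For restricted mixed goods, we have described what happens when identical pure bads are relaxed to identically ordered ones. EFX+PO allocations can fail to exist under arbitrarily small disagreements. PropMX+PO allocations still exist, but they are NP-hard to compute once two bads are disputed.

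Theorem 1 needs four agents, and two agents always have an EFX+PO allocation of pure bads. We do not know the answer for three agents with IDO bads. Our instance has $3nL^3+n-1$ bads, a number we did not try to optimize, and almost all of them are disputed. It would be interesting to find the smallest number of disputed bads for which EFX+PO can fail. Finally, our argument is specific to bads, and we leave open whether EFX+PO can fail for nearly identical, identically ordered goods.

## References

[1] M. Aleksandrov and T. Walsh. Two algorithms for additive and fair division of mixed manna. KI, 2020.

[2] H. Aziz and B. Li. On the incompatibility of weighted PROPX and Pareto optimality for indivisible chores. arXiv:2608.16130, 2026.

[3] H. Aziz, B. Li, H. Moulin, X. Wu and X. Zhu. Almost proportional allocations of indivisible chores: Computation, approximation and efficiency. *Artificial Intelligence* 331:104118, 2024.

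[4] A. Baklanov, P. Garimidi, V. Gkatzelis and D. Schoepflin. PROPm allocations of indivisible goods to multiple agents. IJCAI, 2021.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[6] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3), 2019.

[7] V. Davidiuk, Y. Dementiev and A. Ignatiev. EFX and PO allocation exists for two types of chores. arXiv:2612.15762, 2026.

[8] J. Garg and A. Murhekar. Computing fair and efficient allocations with few utility values. *Theoretical Computer Science*, 2023.

[9] W. He and B. Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

[10] J. Garg and E. Sharma. Exploring relations among fairness notions in discrete fair division. arXiv:2502.02815, 2025.

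[11] B. Li, Y. Li and X. Wu. Almost (weighted) proportional allocations for indivisible chores. WWW, 2022.

[12] V. Livanos, R. Mehta and A. Murhekar. (Almost) envy-free, proportional and efficient allocations of an indivisible mixed manna. arXiv:2202.02672, 2022.

[13] S. Mahabadi, P. Ramakrishnan and J. Tarnawski. Pareto inefficiency of EFX. arXiv:2610.29201, 2026.

[14] B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics* 34(2), 2020.

[15] H. R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory* 9(1), 1974.

[16] EF1 and ordinal MMS for additive chores. arXiv:2612.50909.
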